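\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\fstar}{f^*}
\newcommand{\gstar}{g^*}
\newcommand{\LPi}{L_2(\Pi)}
\newcommand{\ts}{\tilde{s}}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}

\title{An Elementary Proof of the Fast Convergence Rate \\ of Elastic-net Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Suzuki, Tomioka and Sugiyama for multiple kernel learning with elastic-net regularization. Once each reproducing kernel Hilbert space carries the inner product suggested by the penalty, the two random quantities in the problem are averages of bounded vectors. A single elementary tail bound controls both. The proof uses no entropy numbers, chaining, peeling, symmetrization, contraction or Talagrand's inequality. It gives the theorem at full strength, with explicit constants, and removes one term from the bound.
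\end{abstract}

\section{Introduction}

\emph{Multiple kernel learning} (MKL) selects a kernel from the data by combining $M$ given candidates \citep{Lanckriet04}. It amounts to fitting a sum of functions, one from each of $M$ reproducing kernel Hilbert spaces (RKHSs), under a penalty that switches off most of the summands \citep{BLJ04}. The basic statistical question is how fast the error decreases with the sample size $n$ when only $d$ components of the truth are non-zero.

Let $s\in(0,1)$ be the complexity exponent of the RKHSs. After the first analysis by \citet{KY08}, \citet{MGB09} obtained the rate $d(\log(M)/n)^{\frac{1}{1+s}}$. \citet{KY10} and \citet{RWY12} separated the cost of estimating the components from the cost of finding them, which gives $dn^{-\frac{1}{1+s}}+d\log(M)/n$. For the elastic-net penalty, \citet{STS11} proved an error bound (their Theorem~2) that leads to the rate
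\[
\left(\frac{d}{n}\right)^{\frac{1+q}{1+q+s}}R_{2,\gstar}^{\frac{2s}{1+q+s}}+\frac{d\log(M)}{n},
\]
where $q$ measures the smoothness of the truth and $R_{2,\gstar}$ its size. \citet{SS13} and \citet{TZ19} later treated related penalties under weaker conditions on the design. This line of work relies on empirical process theory.

In this paper, we show that the theorem of \citet{STS11} needs none of that theory. The contributions are the following.
\begin{itemize}
\item We prove the theorem from first principles. The only probabilistic tool is a tail bound for averages in a Hilbert space (Lemma~\ref{lem:conc}), which we derive from $e^y\le 1+y+y^2$ and Markov's inequality. Applied to feature vectors, it controls the noise. Applied to their tensor products, it controls the empirical norms.
\item The proof gives slightly more than the original statement. The constants are explicit, and one of the three terms in the original regularization level can be omitted. The rate above then follows without an extra condition relating $R_{2,\gstar}$, $d$ and $n$.
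\end{itemize}
We also include a short proof of the accompanying minimax lower bound. It plays no part in the proof of the main theorem.

\section{Preliminaries}
This section recalls the estimator and the assumptions of \citet{STS11}.

\subsection{Formulation}
Let $(x_i,y_i)_{i=1}^n$ be independent copies of a pair $(X,Y)\in\calX\times\mathbb{R}$, and let $\Pi$ be the law of $X$. For $m=1,\dots,M$, let $\calH_m$ be an RKHS on $\calX$ with measurable kernel $k_m$. The symbol $f$ stands both for a tuple $(f_1,\dots,f_M)$ with $f_m\in\calH_m$ and for the function $\sum_m f_m$. We write $\langle f,g\rangle_n=\frac1n\sum_{i=1}^n f(x_i)g(x_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$. The elastic-net MKL estimator $\fhat$ is the minimizer of the continuous, strongly convex functional
\begin{equation}
\label{eq:objective}
\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2
+\lambda_1\sum_{m=1}^M\sqrt{\|f_m\|_n^2+\lambda_2\|f_m\|_{\calH_m}^2}
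+\lambda_3\sum_{m=1}^M\|f_m\|_{\calH_m}^2 .
\end{equation}

\subsection{Notations and Assumptions}

\begin{Assumption}[Basic Assumptions]
\label{ass:basic}
Each $\calH_m$ is separable, and $k_m(x,x)\le1$ for all $x$. For some tuple $\fstar$, the noise $\epsilon=Y-\fstar(X)$ satisfies $\EE[\epsilon\mid X]=0$ and $|\epsilon|\le L$.
\end{Assumption}

Let $T_m$ be the positive operator on $\calH_m$ given by $\langle f,T_mg\rangle_{\calH_m}=\langle f,g\rangle_{\LPi}$. Its powers express the smoothness of the truth.

\begin{Assumption}[Convolution Assumption]
\label{ass:conv}
For some $q\in[0,1]$ and $\gstar_m\in\calH_m$, we have $\fstar_m=T_m^{q/2}\gstar_m$ for all $m$.
\end{Assumption}

Put $R_{2,\gstar}^2=\sum_{m=1}^M\|\gstar_m\|_{\calH_m}^2$, $I_0=\{m\mid\fstar_m\neq0\}$ and $d=|I_0|$. For an index set $I$, write $f_I=\sum_{m\in I}f_m$ and
\[
\kappa(I)=\inf_f\frac{\|f_I\|_{\LPi}^2}{\sum_{m\in I}\|f_m\|_{\LPi}^2},
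\qquad
\rho(I)=\sup_f\frac{\langle f_I,f_{I^c}\rangle_{\LPi}}{\|f_I\|_{\LPi}\|f_{I^c}\|_{\LPi}},
\]
where $f$ ranges over tuples for which the denominator is non-zero. The definition of $\kappa(I_0)$ presupposes $d\ge1$, and we set $\rho(I)=0$ if $f_{I^c}$ is always zero. Both numbers lie in $[0,1]$; for $\kappa(I)$, take a tuple with a single non-zero component.

\begin{Assumption}[Incoherence Assumption]
\label{ass:inc}
$\beta:=(1-\rho(I_0)^2)\,\kappa(I_0)>0$.
\end{Assumption}

We use this through the following fact, which is also Lemma~1 of \citet{STS11}. Appendix~\ref{app:inc} contains its proof.

\begin{Lemma}
\label{lem:inc}
Every tuple $f$ satisfies $\beta\sum_{m\in I_0}\|f_m\|_{\LPi}^2\le\|f\|_{\LPi}^2$.
\end{Lemma}

\begin{Assumption}[Sup-norm Assumption]
\label{ass:sup}
For some $s\in(0,1)$ and $C_1>0$, we have $\|f\|_\infty\le C_1\|f\|_{\LPi}^{1-s}\|f\|_{\calH_m}^s$ for all $m$ and all $f\in\calH_m$.
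\end{Assumption}

\citet{STS11} also impose a Spectral Assumption, namely that the $k$-th eigenvalue of $T_m$ is at most $ck^{-1/s}$. We never use it. This is no gain in generality, because sup-norm conditions of this kind already force such a decay; compare \citet{FS20}.

\section{Convergence rate analysis}
We now state the results and compare the proofs.

\subsection{The convergence rate of elastic-net MKL}
Define
\[
\eta(t)=\max(1,\sqrt t,t/\sqrt n),\qquad K=\max(2,L,C_1),\qquad \psi=40K^2 .
\]
Given $\lambda>0$, let $\xi_n$ be any number such that
\begin{equation}
\label{eq:xi}
\xi_n\ge\frac{\lambda^{-s/2}}{\sqrt n}\vee\sqrt{\frac{\log(M)}{n}} .
\end{equation}

\begin{Theorem}
\label{thm:main}
Let Assumptions~\ref{ass:basic}--\ref{ass:sup} hold. Fix $\lambda>0$, $r>0$ and $t\ge1$, and set $\lambda_1=\psi\eta(t)\xi_n$ and $\lambda_2=\lambda_3=\lambda$. If $\log(M)\le\sqrt n$ and
\begin{equation}
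\label{eq:cond}
\frac{256}{\beta}\max(\psi\sqrt n\,\xi_n^2,\,r)\left(d+\frac{\lambda^{1+q}R_{2,\gstar}^2}{\lambda_1^2}\right)\le1,
\end{equation}
then
\begin{equation}
\label{eq:bound}
\|\fhat-\fstar\|_{\LPi}^2+\lambda\sum_{m=1}^M\|\fhat_m-\fstar_m\|_{\calH_m}^2
\le\frac{32}{\beta}\left(d\lambda_1^2+\lambda^{1+q}R_{2,\gstar}^2\right)
\end{equation}
with probability at least $1-e^{-t}-e^{-\zeta_n}$, where
\[
\zeta_n=\min\left\{\frac{r^2\log(M)}{n\xi_n^4\psi^2},\ \frac{r}{\xi_n^2\psi}\right\}.
\]
\end{Theorem}

The proof is in Appendix~\ref{app:main}. To recover Theorem~2 of \citet{STS11}, take
\begin{equation}
\label{eq:oldxi}
\xi_n=\frac{\lambda^{-s/2}}{\sqrt n}\vee\frac{\lambda^{-1/2}}{n^{\frac1{1+s}}}\vee\sqrt{\frac{\log(M)}{n}}
\end{equation}
and, in their notation, $\psi_s=\psi$, $\tilde C_1=256$ and $\tilde C_2=32$. The sample size condition and the probability are then identical to theirs. Their conclusion omits the second term on the left of \eqref{eq:bound} and has $(1-\rho(I_0))^2\kappa(I_0)\le\beta$ in the denominator, so it follows from \eqref{eq:bound}.

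To optimize the bound, take equality in \eqref{eq:xi} and $\lambda=\bigl(d/(nR_{2,\gstar}^2)\bigr)^{\frac1{1+q+s}}$. Then $\lambda^{1+q}R_{2,\gstar}^2=d\lambda^{-s}/n\le d\lambda_1^2$, and \eqref{eq:bound} gives
\begin{equation}
\label{eq:rate}
\|\fhat-\fstar\|_{\LPi}^2\le\frac{64\psi^2\eta(t)^2}{\beta}
\left(\left(\frac dn\right)^{\frac{1+q}{1+q+s}}R_{2,\gstar}^{\frac{2s}{1+q+s}}+\frac{d\log(M)}{n}\right).
\end{equation}
In \citet{STS11} and \citet{SS13}, the middle term of \eqref{eq:oldxi} adds a third term to this rate, and a further condition is needed to discard it.

\subsection{Minimax learning rate on mixed-norm balls}
For the lower bound, \citet{STS11} use the following product model. The input $X$ has $M$ independent, identically distributed coordinates. Each $\calH_m$ is a copy, acting on the $m$-th coordinate, of one RKHS of mean-zero functions, whose eigenvalues satisfy $\mu_k\ge c'k^{-1/s}$ with $c'>0$. The noise is $N(0,\sigma^2)$ and independent of $X$. Let $\calH^{d,q}_{\ell_p}(R)$ consist of the functions $\sum_mT_m^{q/2}g_m$ for which the vector $(\|g_m\|_{\calH_m})_m$ has at most $d$ non-zero entries and $\ell_p$-norm at most $R$. Their Theorem~3 reads as follows.

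\begin{Theorem}
\label{thm:lower}
Let $\ts=s/(1+q)$ and $1\le d\le M/4$. There is $\tilde C>0$, depending only on $c',s,q,\sigma$, such that every estimator $\tilde f$ satisfies
\begin{align}
\sup_{\fstar\in\calH^{d,q}_{\ell_2}(R)}\EE\|\tilde f-\fstar\|_{\LPi}^2
&\ge\tilde C\left(\left(\frac dn\right)^{\frac1{1+\ts}}R^{\frac{2\ts}{1+\ts}}+\frac{d\log(M/d)}{n}\right),
\label{eq:lower2}\\
\sup_{\fstar\in\calH^{d,q}_{\ell_\infty}(R)}\EE\|\tilde f-\fstar\|_{\LPi}^2
&\ge\tilde C\left(dn^{-\frac1{1+\ts}}R^{\frac{2\ts}{1+\ts}}+\frac{d\log(M/d)}{n}\right),
\label{eq:lowerinf}
\end{align}
provided $nR^2\ge d\log(M/d)$ in \eqref{eq:lower2} and $nR^2\ge\log(M/d)$ in \eqref{eq:lowerinf}.
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. For fixed $t$ and $\beta$, the rates \eqref{eq:rate} and \eqref{eq:lower2} have the same order when $\log(M/d)$ is comparable to $\log(M)$. As in the original paper, the first concerns bounded noise and the second Gaussian noise.

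\subsection{Comparison with existing proofs}
The closest argument is the original one. The two estimates we aim for, \eqref{eq:noise} and \eqref{eq:design} below, are versions of the two events used by \citet{STS11}, and inequality \eqref{eq:source} is theirs. The main difference is how the estimates are obtained; see Table~\ref{tab:compare}. \citet{SS13} keep the entropy numbers and the choice \eqref{eq:oldxi}. \citet{TZ19} work with entropy integrals. This lets them treat classes that are not Hilbert spaces, which our argument does not cover.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\smallskip
\small
\begin{tabular}{l|p{6.6cm}p{4.5cm}}
 & \citet{STS11} & This paper\\ \hline
Complexity of $\calH_m$ & population and empirical entropy numbers, a local Rademacher bound, peeling & norm of the feature vector $\Phi_m$\\[2pt]
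Noise & symmetrization, contraction, Talagrand's inequality & Lemma~\ref{lem:conc} for $\epsilon\,\Phi_m$\\[2pt]
Empirical norms & the same three tools, and a bound on an expected maximum over $m$ & Lemma~\ref{lem:conc} for $\Phi_m\otimes\Phi_{m'}$\\[2pt]
Deterministic part & a lemma on inactive components, then four separate estimates & inequality \eqref{eq:key}, used twice\\ \hline
\end{tabular}
\end{table}

Our ingredients have precedents. Regularized feature vectors underlie the integral operator analysis of kernel ridge regression \citep{CDV07,SZ07}, which \citet{FS20} combine with a sup-norm condition. \citet{Bach08,Bach09} uses Hilbert--Schmidt bounds on empirical covariance operators to study consistency and selection in MKL. Keeping the $\ell_1$-error on the left of the basic inequality is standard for the Lasso \citep[Chapter~6]{BvdG11}.

The vector Bernstein inequality customary in kernel ridge regression is not enough here. It measures variance by $\EE\|Z\|^2$, so a union bound over the kernels gives the product $\lambda^{-s}\log(M)/n$, whereas Theorem~\ref{thm:main} needs the sum $(\lambda^{-s}+\log(M))/n$. We use instead that the regularized features have variance at most one \emph{in each direction}, and that their normalized tensor products inherit this property. Lemma~\ref{lem:conc} turns this into the required tail bound.

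The statement of that lemma is not new: up to constants, it is a special case of the inequality of \citet{Talagrand96} and \citet{Bousquet02}. Its direct proof combines two known ideas. One is to replace the norm by a smooth function, as in \citet{Pinelis94}, \citet{JN08} and \citet{Luo26}. The other is to reduce to a scalar martingale by a pathwise inequality, as in \citet{RS17}. We know of no earlier proof of Theorem~\ref{thm:main} along these lines.

\section{Conclusion and Discussion}
The fast rate of elastic-net MKL follows from two properties of the regularized features: their norm is at most $C_1\lambda^{-s/2}$, and their variance in each direction is at most one. The first accounts for the nonparametric term of the rate, and the second for the term $d\log(M)/n$.

We have kept the bounded noise and the condition $\log(M)\le\sqrt n$ of the original theorem. \citet{TZ19} relax both for a related estimator. It would be useful to know whether an equally short argument reaches their range of parameters.

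\appendix

\section{Proof of Lemma \ref{lem:inc}}
\label{app:inc}
\begin{proof}
With $a=\|f_{I_0}\|_{\LPi}$, $b=\|f_{I_0^c}\|_{\LPi}$ and $\rho=\rho(I_0)$,
\[
\|f\|_{\LPi}^2\ge a^2-2\rho ab+b^2=(1-\rho^2)a^2+(b-\rho a)^2\ge\beta\sum_{m\in I_0}\|f_m\|_{\LPi}^2 .\qedhere
\]
\end{proof}

\section{A Concentration Inequality in Hilbert Space}

\begin{Lemma}
\label{lem:conc}
Let $Z,Z_1,\dots,Z_n$ be i.i.d.\ vectors in a separable real Hilbert space, with
\[
\|Z\|\le B\qquad\text{and}\qquad\EE\langle v,Z\rangle^2\le\|v\|^2\quad\text{for all }v .
\]
If $w\ge1$ and $0<u\le\min(w^2B^2,w\sqrt n)$, then
\[
P\left(\Bigl\|\frac1n\sum_{i=1}^nZ_i-\EE Z\Bigr\|>\frac{10wB}{\sqrt n}\right)\le e^{-3u}.
\]
\end{Lemma}

\begin{proof}
Put $a=B\sqrt n$, $\varphi(x)=\sqrt{a^2+\|x\|^2}$ and $\theta=u/(2wa)$. The conditions on $w$ and $u$ give
\[
2B\theta\le1,\qquad \theta a\le u/2,\qquad n\theta^2\le u/4 .
\]
Let $W=Z-\EE Z$, so that $\|W\|\le2B$. For fixed $x$, concavity of the square root yields
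\[
\varphi(x+W)\le\varphi(x)+\frac{2\langle x,W\rangle+\|W\|^2}{2\varphi(x)}
\le\varphi(x)+U+\frac{2a}{n},
\qquad U=\Bigl\langle\frac{x}{\varphi(x)},W\Bigr\rangle .
\]
Since $\|x\|\le\varphi(x)$, we have $\EE U=0$, $\EE U^2\le1$ and $|\theta U|\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\EE e^{\theta U}\le e^{\theta^2}$, and hence
\[
\EE e^{\theta\varphi(x+W)}\le e^{\theta\varphi(x)}\,e^{2\theta a/n+\theta^2}.
\]
Apply this to the summands of $S_n=\sum_{i=1}^n(Z_i-\EE Z)$ one at a time, conditioning on the earlier ones. As $\varphi(0)=a$,
\[
\EE e^{\theta\|S_n\|}\le\EE e^{\theta\varphi(S_n)}\le e^{3\theta a+n\theta^2}\le e^{2u}.
\]
By Markov's inequality, $P(\|S_n\|>10wa)\le e^{2u-5u}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
\begin{proof}
If $M=1$, then $\zeta_n=0$ and there is nothing to prove. Let $M\ge2$, and put
\[
B=K\sqrt n\,\xi_n,\qquad
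\delta=\max(\psi\sqrt n\,\xi_n^2,r),\qquad
D=\frac{d\lambda_1^2+\lambda^{1+q}R_{2,\gstar}^2}{\beta}.
\]
By \eqref{eq:xi}, $B\ge C_1\lambda^{-s/2}$ and $B^2\ge4\log(M)\ge1$. In particular, $\log(M)\le\min(B^2,\sqrt n)$.

\medskip
\noindent\textit{Step 1.} (Regularized features)
Give $\calH_m$ the equivalent inner product
\[
\langle f,g\rangle_{m,\lambda}=\langle f,g\rangle_{\LPi}+\lambda\langle f,g\rangle_{\calH_m},
\]
which is the one used in Steps 1--3. Let $\Phi_m(x)$ represent evaluation at $x$, so that $f(x)=\langle f,\Phi_m(x)\rangle_{m,\lambda}$. Since $\|f\|_{\LPi}\le\|f\|_{m,\lambda}$ and $\|f\|_{\calH_m}\le\lambda^{-1/2}\|f\|_{m,\lambda}$, Assumption~\ref{ass:sup} gives $|f(x)|\le B\|f\|_{m,\lambda}$. Therefore
\begin{equation}
\label{eq:feature}
\|\Phi_m(x)\|_{m,\lambda}\le B,\qquad
\EE\langle f,\Phi_m(X)\rangle_{m,\lambda}^2=\|f\|_{\LPi}^2\le\|f\|_{m,\lambda}^2 .
\end{equation}

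\medskip
\noindent\textit{Step 2.} (The noise)
By \eqref{eq:feature}, Lemma~\ref{lem:conc} applies to the mean-zero vector $Z=\epsilon\,\Phi_m(X)/K$. Take $w=\eta(t)$ and $u=\max(t,\log(M))$, which is allowed because $t\le\min(w^2,w\sqrt n)$. Here $K\cdot10wB/\sqrt n=\lambda_1/4$. So, with $\epsilon_i=y_i-\fstar(x_i)$, outside an event of probability at most $Me^{-3u}\le e^{-t}$ we have
\begin{equation}
\label{eq:noise}
\Bigl|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Bigr|\le\frac{\lambda_1}{4}\|f\|_{m,\lambda}
\qquad\text{for all }m\text{ and }f\in\calH_m .
\end{equation}

\medskip
\noindent\textit{Step 3.} (The empirical inner products)
For a pair $(m,m')$, possibly equal, let $Z=\Phi_m(X)\otimes\Phi_{m'}(X)/B$. This is a rank-one element of the Hilbert space of Hilbert--Schmidt operators from $\calH_{m'}$ to $\calH_m$, and $\|Z\|_{\HS}\le B$. For any $A$ in that space and an orthonormal basis $(e_j)$ of $\calH_m$, the two parts of \eqref{eq:feature} give
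\begin{align*}
\EE\langle A,Z\rangle_{\HS}^2
&=B^{-2}\,\EE\langle\Phi_m(X),A\Phi_{m'}(X)\rangle_{m,\lambda}^2
\le\EE\|A\Phi_{m'}(X)\|_{m,\lambda}^2\\
&=\sum_j\EE\langle A^*e_j,\Phi_{m'}(X)\rangle_{m',\lambda}^2
\le\sum_j\|A^*e_j\|_{m',\lambda}^2=\|A\|_{\HS}^2 .
\end{align*}
So Lemma~\ref{lem:conc} applies again. Take $w=\delta/(\psi\sqrt n\,\xi_n^2)\ge1$ and $u=\max(\zeta_n,\log(M))$, which is allowed because $r\le\delta$ gives $\zeta_n\le\min(w^2\log(M),w\sqrt n)$. Here $B\cdot10wB/\sqrt n\le\delta$ and $f(X)g(X)=B\langle f\otimes g,Z\rangle_{\HS}$. So outside an event of probability at most $M^2e^{-3u}\le e^{-\zeta_n}$ we have
\begin{equation}
\label{eq:design}
\bigl|\langle f,g\rangle_n-\langle f,g\rangle_{\LPi}\bigr|\le\delta\|f\|_{m,\lambda}\|g\|_{m',\lambda}
\qquad\text{for all }m,m',\ f\in\calH_m,\ g\in\calH_{m'} .
\end{equation}

\medskip
\noindent\textit{Step 4.} (The basic inequality)
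Assume \eqref{eq:noise} and \eqref{eq:design}. Write $h=\fhat-\fstar$ and
\begin{align*}
a_m&=\|h_m\|_{m,\lambda}, &
V&=\|h\|_{\LPi}^2+\lambda\textstyle\sum_m\|h_m\|_{\calH_m}^2, &
S&=\textstyle\sum_m a_m,\\
\hat a_m&=\bigl(\|h_m\|_n^2+\lambda\|h_m\|_{\calH_m}^2\bigr)^{1/2}, &
\hat V&=\|h\|_n^2+\lambda\textstyle\sum_m\|h_m\|_{\calH_m}^2 .
\end{align*}
We must show $V\le32D$. Condition \eqref{eq:cond} says $256\,\delta D\le\lambda_1^2$. As $D\ge\lambda_1^2$, it implies $\delta\le1/4$, so \eqref{eq:design} with $f=g=h_m$ gives $\frac34a_m\le\hat a_m\le\frac54a_m$.

The value of \eqref{eq:objective} at $\fhat$ is at most its value at $\fstar$. Expanding the squares, and using the triangle inequality for $m\in I_0$, we get
\[
\hat V\le\frac2n\sum_{i=1}^n\epsilon_ih(x_i)
+\lambda_1\sum_{m\in I_0}\hat a_m-\lambda_1\sum_{m\notin I_0}\hat a_m
-2\lambda\sum_{m\in I_0}\langle\fstar_m,h_m\rangle_{\calH_m}.
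\]
The first term is at most $\frac12\lambda_1S$ by \eqref{eq:noise}. The next two together are at most $2\lambda_1\sum_{m\in I_0}a_m-\frac34\lambda_1S$. For the last, the inequality $\lambda^{1-q}\mu^q\le\mu+\lambda$ for $\mu\ge0$ and the spectral theorem give $\lambda^{1-q}\|T_m^{q/2}h_m\|_{\calH_m}^2\le\langle h_m,(T_m+\lambda)h_m\rangle_{\calH_m}=a_m^2$. Thus
\begin{equation}
\label{eq:source}
\lambda\bigl|\langle\fstar_m,h_m\rangle_{\calH_m}\bigr|
=\lambda\bigl|\langle\gstar_m,T_m^{q/2}h_m\rangle_{\calH_m}\bigr|
\le\lambda^{\frac{1+q}2}\|\gstar_m\|_{\calH_m}\,a_m .
\end{equation}
Lemma~\ref{lem:inc} and $\beta\le1$ give $\sum_{m\in I_0}a_m^2\le V/\beta$. Collecting terms and applying the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:key}
\hat V+\frac{\lambda_1}{4}S
\le2\sum_{m\in I_0}\Bigl(\lambda_1+\lambda^{\frac{1+q}2}\|\gstar_m\|_{\calH_m}\Bigr)a_m
\le\sqrt{8DV}.
\end{equation}
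Both terms on the left are non-negative, so each is at most $\sqrt{8DV}$. Finally, summing \eqref{eq:design} over all pairs $(h_m,h_{m'})$ gives $V\le\hat V+\delta S^2$. Hence
\[
V\le\sqrt{8DV}+\frac{128\,\delta D}{\lambda_1^2}\,V\le\sqrt{8DV}+\frac V2,
\]
and so $V\le32D$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}
We follow Assouad's coordinatewise method, with Fano's inequality in each coordinate; see \citet{Yu97} for both. We use Fano's inequality in this form: if $N\ge2$ distributions have pairwise Kullback--Leibler divergences at most $\Delta$, then every test between them has average error probability at least $1-(\Delta+\log2)/\log N$.

\begin{proof}
Put $\gamma=\min\{\sigma^2/4,\ (c')^{1+q}4^{-1/\ts}/\log4\}$. Let $\{e_{j,l}\mid j\le J,\ l\le N\}$ be orthonormal in $\LPi$, with $N\ge4$. Set $a=\sqrt{\gamma\log(N)/n}$ and $f_\omega=a\sum_je_{j,\omega_j}$ for $\omega\in\{1,\dots,N\}^J$.

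Given $\tilde f$, let $\tilde\omega_j$ maximize $b_{j,l}=\langle\tilde f,e_{j,l}\rangle_{\LPi}$ over $l$. If $\tilde\omega_j\ne\omega_j$, then $(a-b_{j,\omega_j})^2+b_{j,\tilde\omega_j}^2\ge a^2/2$. By Bessel's inequality, $\|\tilde f-f_\omega\|_{\LPi}^2\ge\frac{a^2}2|\{j\mid\tilde\omega_j\neq\omega_j\}|$. When two indices $\omega$ differ in a single coordinate, the corresponding laws of the sample have divergence $na^2/\sigma^2\le\frac14\log N$. Draw $\omega$ uniformly and condition on all its coordinates except the $j$-th. Fano's inequality gives $P(\tilde\omega_j\ne\omega_j)\ge1/4$, so
\begin{equation}
\label{eq:cube}
\max_\omega\EE_{f_\omega}\|\tilde f-f_\omega\|_{\LPi}^2\ge\frac{\gamma J\log N}{8n}.
\end{equation}

In the product model, the normalized eigenfunctions $\phi_{k,m}$ of the operators $T_m$ are jointly orthonormal in $\LPi$. The functions $T_m^{-q/2}\phi_{k,m}$, $k\ge1$, are orthogonal in $\calH_m$, with squared norms $\mu_k^{-(1+q)}\le(c')^{-(1+q)}k^{1/\ts}$. Assume $nR^2\ge\log(M/d)$. We apply \eqref{eq:cube} to two systems, writing $f_\omega=\sum_mT_m^{q/2}g_m$ in each case.

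First, split $\phi_{1,1},\dots,\phi_{1,dN}$ into $J=d$ groups of size $N=\lfloor M/d\rfloor$. Exactly $d$ of the $g_m$ are non-zero, and $\|g_m\|_{\calH_m}^2\le\log(N)/n\le R^2$. So $f_\omega\in\calH^{d,q}_{\ell_\infty}(R)$. As $N\ge\sqrt{M/d}$, the right side of \eqref{eq:cube} is at least $\frac{\gamma}{16}d\log(M/d)/n$.

Second, let $p=\lfloor(nR^2)^{\ts/(1+\ts)}\rfloor\ge1$. For each $m\le d$, split $\phi_{1,m},\dots,\phi_{4p,m}$ into groups of size $N=4$, so that $J=dp$. Then
\[
\|g_m\|_{\calH_m}^2\le pa^2(c')^{-(1+q)}(4p)^{1/\ts}\le p^{(1+\ts)/\ts}/n\le R^2,
\]
and again $f_\omega\in\calH^{d,q}_{\ell_\infty}(R)$. The right side of \eqref{eq:cube} is now at least $\frac{\gamma}{16}dn^{-\frac1{1+\ts}}R^{\frac{2\ts}{1+\ts}}$.

Averaging the two bounds proves \eqref{eq:lowerinf} with $\tilde C=\gamma/32$. As in \citet{STS11}, \eqref{eq:lower2} then follows from $\calH^{d,q}_{\ell_\infty}(R/\sqrt d)\subseteq\calH^{d,q}_{\ell_2}(R)$.
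\end{proof}

\end{document}
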